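# A SHORT PROOF OF EVENT-TRIGGERED OPTIMAL CONSENSUS FOR EULER–LAGRANGIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

Wang, Deng, Ma and Du proved that an event-triggered controller steers Euler–Lagrangian (EL) agents exponentially to the minimizer of the sum of their costs, without Zeno behavior. They assume known dynamics, a connected undirected graph, strongly convex costs with Lipschitz gradients, zero-sum initial integrator states, a large damping gain and small trigger parameters. This paper gives a shorter proof of their theorem. An exact energy identity controls the positions and velocities, a stable first-order equation controls the integrator states, and one substitution joins the two. No strict Lyapunov function is constructed. The proof covers the whole original parameter range, and also every damping gain $k>1$ when the relative trigger thresholds are small enough.

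*Keywords:* optimal consensus, Euler–Lagrangian system, event-triggered control, energy identity, small gain

*Classification:* 34H05, 93D25, 90C25

## 1. INTRODUCTION

In an optimal consensus problem, agents with private cost functions must agree on the minimizer of the total cost. Event-triggered communication lets them do so while broadcasting only when their last message has become too inaccurate. Kia, Cortés and Martínez [5] studied this problem for single integrators. Wang, Deng, Ma and Du [10, Theorem 3.1] obtained global exponential convergence to the exact minimizer for EL agents, with separate triggers for position and velocity. Later designs include dynamic triggers for double integrators [11], a passivity-based scheme for first-order agents [6], and controllers for EL agents with unknown parameters [9].

The proof in [10], the only one we know for that controller and those triggers, constructs a strict Lyapunov function. It diagonalizes the Laplacian, combines two quadratic functions, applies a Schur complement, and estimates the remaining cross terms one by one. It then excludes Zeno behavior separately for the two triggers.

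The aim here is to prove the same theorem with less work. The difficulty is that the natural energy does not dissipate the integrator state. However, we do not need it to. The sum of the integrator error and the velocity satisfies a stable first-order equation, so in an integral norm the integrator error is bounded by the quantities that are dissipated. Substituting this bound into the energy identity proves convergence. A single estimate then excludes Zeno behavior for both triggers.

The ingredients have earlier sources. Our energy is the function $V_1$ of [10] plus the potential energy of the costs and the coupling. The sum just mentioned also occurs in [10], in the function $V_2$. Using the cost as a potential is classical for the heavy ball equation [1], and it appears in distributed optimization in [11]. The small-gain principle goes back to Zames [12], exponential weighting is a standard device [2, 4], and small-gain arguments are used for event-triggered control in [3, 7]. The Zeno argument is the usual one for exponential thresholds [8, 10]. The contribution is their combination into a short proof, which invokes no theorem from these works.

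Section 2 states the problem. Section 3 proves the theorem and checks that it covers the parameters of [10]. Section 4 gives an example, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $1_n$ is the vector of $n$ ones. A symbol without its agent index denotes the stacked vector, as in $q=\mathrm{col}(q_1,\dots,q_n)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data and the initial state, but never on time.

## 2. PRELIMINARIES AND FORMULATION

### 2.1. Convex analysis

A differentiable function $F$ is $\omega$-strongly convex ($\omega>0$) with $\theta$-Lipschitz gradient if, for all $p,x$,

$$x^T(\nabla F(p+x)-\nabla F(p))\ge\omega|x|^2,\qquad |\nabla F(p+x)-\nabla F(p)|\le\theta|x|. \tag{1}$$

Then $\omega\le\theta$, and integration along the segment from $p$ to $p+x$ gives

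$$0\le F(p+x)-F(p)-\nabla F(p)^Tx\le\tfrac{\theta}{2}|x|^2. \tag{2}$$

### 2.2. Graph theory

Let $\mathcal G$ be an undirected graph on $n\ge2$ vertices with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$, and put $d=\max_i\sum_ja_{ij}$. Its Laplacian acts on $(\mathbb R^m)^n$ by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. It is symmetric and positive semidefinite, and its largest eigenvalue $\lambda$ is at most $2d$.

If $\mathcal G$ is connected, the range of $L$ is $\{w:\sum_iw_i=0\}$. Let $\lambda_2$ be the smallest positive eigenvalue and $L^+$ the pseudoinverse. For $w$ in the range,

$$LL^+w=w,\qquad |w|^2/\lambda\le w^TL^+w\le|w|^2/\lambda_2 .$$

### 2.3. Problem formulation

Agent $i$ has a private cost $f_i:\mathbb R^m\to\mathbb R$ and known dynamics

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i, \tag{3}$$

where $M_i(q_i)$ is positive definite. The assumption is that of [10].

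**Assumption 2.1.** The graph $\mathcal G$ is undirected and connected. Each $f_i$ is differentiable and $\omega_i$-strongly convex, with $\theta_i$-Lipschitz gradient.

Put $\omega=\min_i\omega_i$ and $\theta=\max_i\theta_i$. Then $F(q)=\sum_if_i(q_i)$ satisfies (1) and (2). Let $p^*$ be the unique minimizer of $\sum_if_i(p)$, and let $q^*=1_n\otimes p^*$.

**Definition 2.2.** Optimal consensus is achieved *exponentially with rate* $\nu>0$ if $|q(t)-q^*|+|\dot q(t)|\le Ce^{-\nu t}$ for all $t\ge0$. *Zeno behavior* is the occurrence of infinitely many events in a bounded time interval.

## 3. MAIN RESULT

Write $y_i=\dot q_i$, and let $\hat q_i,\hat y_i$ be the position and velocity last broadcast by agent $i$. The controller of [10] is

$$\begin{aligned}u_i&=C_i(q_i,y_i)y_i+G_i(q_i)-M_i(q_i)\big(ky_i+(L\hat q)_i+\nabla f_i(q_i)+v_i\big),\\ \dot v_i&=(L\hat q)_i+(L\hat y)_i.\end{aligned} \tag{4}$$

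Let $e_p=\hat q-q$ and $e_v=\hat y-y$. All agents broadcast at $t=0$. After each broadcast, the next position event or velocity event of agent $i$ is the infimum of the later times at which, respectively,

$$|e_p^i|>\alpha\beta_1|(L\hat q)_i|+\beta_2e^{-\gamma t},\qquad |e_v^i|>\alpha\beta_3|\hat y_i|+\beta_4e^{-\gamma t}. \tag{5}$$

Here $\alpha,\beta_1,\dots,\beta_4,\gamma>0$. For $\alpha\beta_1\lambda<1$, $\alpha\beta_3<1$ and $\mu\in(0,1)$, define

$$\varepsilon_1=\frac{\alpha\beta_1\lambda}{1-\alpha\beta_1\lambda},\qquad \varepsilon_2=\frac{\alpha\beta_3}{1-\alpha\beta_3},\qquad K=\max\Big\{k+\theta+1,\frac1{\lambda_2}\Big\},$$

and the linear form

$$W=W(X,Y)=\frac{\theta X+kY+\lambda(1+\varepsilon_2)Y}{1-\mu}.$$

Our smallness condition compares two quadratic forms in two scalar variables. It requires that, for all $X,Y\ge0$ not both zero,

$$\lambda\varepsilon_1X(X+Y)+W(\varepsilon_1X+\varepsilon_2Y)+\mu K(X^2+Y^2+W^2)<\omega X^2+(k-1)Y^2. \tag{6}$$

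The coefficients on the left tend to zero as $\alpha,\mu\to0$. Hence, **for any $k>1$ and any $\beta_1,\dots,\beta_4$, condition (6) holds for all sufficiently small $\alpha$ and $\mu$.** Corollary 3.2 verifies it on the explicit range of [10].

**Theorem 3.1.** Consider system (3) with controller (4) and triggers (5) under Assumption 2.1. Let $k>1$, $\alpha\beta_1\lambda<1$ and $\alpha\beta_3<1$, and suppose that (6) holds for some $\mu\in(0,1)$. Then, for every $\gamma>0$ and every initial state with $\sum_iv_i(0)=0$, there is no Zeno behavior, and optimal consensus is achieved exponentially with rate $\nu=\min\{\mu,\gamma\}$. If $\gamma\le\mu$, the inter-event times of each trigger have a positive lower bound on all of $[0,\infty)$.

**Proof.** Condition (6) is open in $\mu$, so if $\mu=\gamma$ we may increase $\mu$ slightly. Assume therefore that $\mu\ne\gamma$.

Put $x=q-q^*$, $w=v+\nabla F(q^*)$ and $h=\nabla F(q)-\nabla F(q^*)$. Since $Lq^*=0$, the closed loop is

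$$\dot x=y,\qquad \dot y=-ky-L(x+e_p)-h-w,\qquad \dot w=L(x+y+e_p+e_v). \tag{7}$$

As $\sum_i\nabla f_i(p^*)=0$, the vector $w$ starts in the range of $L$, and it stays there.

Between events the dynamics are globally Lipschitz. Each trigger fires at most once at any instant, because its error is reset to zero and its threshold is positive. The solution thus exists on $[0,T^*)$, where $T^*$ is the first accumulation point of events, or $\infty$ if there is none. We work on this interval.

Away from event times, (5) and the triangle inequality give

$$|e_p|\le\alpha\beta_1\lambda(|x|+|e_p|)+\sqrt n\,\beta_2e^{-\gamma t},\qquad |e_v|\le\alpha\beta_3(|y|+|e_v|)+\sqrt n\,\beta_4e^{-\gamma t}.$$

Hence

$$|e_p|\le\varepsilon_1|x|+Ce^{-\gamma t},\qquad |e_v|\le\varepsilon_2|y|+Ce^{-\gamma t}. \tag{8}$$

*Step 1: the energy identity.* Let

$$E=\tfrac12|x+y|^2+\tfrac{k-1}2|x|^2+\tfrac12x^TLx+\big[F(q)-F(q^*)-\nabla F(q^*)^Tx\big]+\tfrac12w^TL^+w.$$

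By (7), the derivatives of the five terms are

$$-(x+y)^T\big((k-1)y+Lx+h+w+Le_p\big),\quad (k-1)x^Ty,\quad y^TLx,\quad y^Th,\quad w^T(x+y+e_p+e_v).$$

Their sum is

$$\dot E=-x^Th-(k-1)|y|^2-x^TLx-(x+y)^TLe_p+w^T(e_p+e_v). \tag{9}$$

Also, by (2), Section 2.2 and $k>1$,

$$c\big(|x|^2+|y|^2+|w|^2\big)\le2E\le x^TLx+K\big(|x|^2+|y|^2+|w|^2\big). \tag{10}$$

*Step 2: the integrator state.* Fix $T<T^*$ and write

$$\|g\|^2=\int_0^Te^{2\mu t}|g(t)|^2\,dt,\qquad X=\|x\|,\qquad Y=\|y\|,\qquad B=1+\|e^{-\gamma t}\|.$$

Adding the last two equations of (7) shows that $z=y+w$ satisfies

$$\dot z=-z+r,\qquad r=L(y+e_v)-(k-1)y-h.$$

Thus $e^{\mu t}z(t)$ equals $e^{-(1-\mu)t}z(0)$ plus the convolution of $e^{\mu t}r(t)$ with $e^{-(1-\mu)t}$. This kernel has integral $1/(1-\mu)$ over $[0,\infty)$, so Minkowski's integral inequality gives $\|z\|\le C+\|r\|/(1-\mu)$. By (1) and (8),

$$\|w\|\le Y+\|z\|\le W(X,Y)+CB. \tag{11}$$

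*Step 3: convergence.* Integrate $\frac{d}{dt}(e^{2\mu t}E)=e^{2\mu t}(\dot E+2\mu E)$ over $[0,T]$. Use (9), (10), $x^Th\ge\omega|x|^2$ and the Cauchy–Schwarz inequality, and discard the term $-(1-\mu)x^TLx\le0$. This gives

$$\begin{aligned}e^{2\mu T}E(T)\le{}&E(0)-\omega X^2-(k-1)Y^2+\lambda\|e_p\|(X+Y)\\&+\|w\|\big(\|e_p\|+\|e_v\|\big)+\mu K\big(X^2+Y^2+\|w\|^2\big).\end{aligned}$$

Now substitute (8) and (11). The terms quadratic in $(X,Y)$ are exactly the left side of (6) minus its right side. By homogeneity and compactness, their sum is at most $-c(X^2+Y^2)$. Therefore

$$e^{2\mu T}E(T)\le-c(X^2+Y^2)+CB(X+Y)+CB^2\le CB^2,$$

with constants independent of $T$. Since $\mu\ne\gamma$, we have $e^{-\mu T}B\le Ce^{-\nu T}$. By (10),

$$|x(t)|+|y(t)|+|w(t)|\le Ce^{-\nu t},\qquad 0\le t<T^*. \tag{12}$$

*Step 4: Zeno behavior.* By (7), (8) and (12), $|\dot q|+|\dot y|\le Ce^{-\nu t}$ between events. Let $t$ and $t+\tau$ be consecutive events of any one trigger. By (5) and continuity, the position or velocity that it monitors has changed by at least $\min\{\beta_2,\beta_4\}e^{-\gamma(t+\tau)}$. That change is also at most $C\tau e^{-\nu t}$. Hence

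$$\tau e^{\gamma\tau}\ge c\,e^{-(\gamma-\nu)t}. \tag{13}$$

If $T^*$ were finite, (13) would bound the inter-event times of all $2n$ triggers away from zero, and events could not accumulate at $T^*$. So $T^*=\infty$, and (12) is the claimed convergence. If $\gamma\le\mu$, then $\nu=\gamma$ and the bound (13) does not depend on $t$. $\square$

It remains to compare constants with [10]. The gain condition there implies $k>\theta+2$. That paper also requires $\alpha\beta_3<1$ and the positivity of the constants $R_2,R_3$ in its equation (26), that is,

$$\alpha\Big[\frac{6(\lambda^2+3)\beta_1^2\,(d^2+a^2(n-1))}{\Delta}+2\theta^2+\frac12\Big]<\frac{4\omega^2}{\theta+4\omega},\qquad \alpha\Big[\frac{(6+13\alpha^2\lambda^2)\beta_3^2}{(1-\alpha\beta_3)^2}+k_0+1\Big]<1.$$

Here $a=\max a_{ij}$, the denominator $\Delta=(1-\alpha\beta_1d)^2-6\alpha^2\beta_1^2a^2(n-1)$ lies in $(0,1)$, and $k_0>k^2+\lambda^2+1$. These inequalities imply, term by term,

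$$\alpha\Big[6(\lambda^2+3)\beta_1^2d^2+2\theta^2+\frac12\Big]<\omega,\qquad \alpha\Big[\frac{6\beta_3^2}{(1-\alpha\beta_3)^2}+k^2+\lambda^2+2\Big]<1. \tag{14}$$

Finally, [10] requires $\gamma<\beta/(2\lambda_{\max}(\Phi))$, where $\beta\le\alpha/24$ and $\Phi$ is the matrix of its Lyapunov function. The position and integrator blocks of $\Phi$ show that $2\lambda_{\max}(\Phi)\ge\max\{k,1/\lambda_2\}$, so

$$\gamma<\frac{\alpha}{24\max\{k,1/\lambda_2\}}. \tag{15}$$

The next statement therefore contains [10, Theorem 3.1], together with the uniform inter-event bound asserted in its proof.

**Corollary 3.2.** Let Assumption 2.1 and (14) hold, with $k>\theta+2$ and $\alpha\beta_3<1$. Then, for every $\gamma>0$ and every initial state with $\sum_iv_i(0)=0$, system (3)–(5) achieves optimal consensus exponentially and has no Zeno behavior. Under (15), the inter-event times of each trigger have a positive lower bound.

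**Proof.** Take $\mu=\alpha/(8K)$. Since $K\le2\max\{k,1/\lambda_2\}$, (15) implies $\gamma<\mu$. It suffices to check the hypotheses of Theorem 3.1.

The first inequality in (14) gives $12\alpha\beta_1d\,\theta\le\alpha(18\beta_1^2d^2+2\theta^2)<\theta$. Hence $\alpha\beta_1\lambda\le2\alpha\beta_1d<1/6$, and $\varepsilon_1^2\le(\frac{12}5\alpha\beta_1d)^2\le6\alpha^2\beta_1^2d^2$.

The second gives $\alpha<1/6$ and $\varepsilon_2^2<\alpha/6$, so $\varepsilon_2<1/6$ and $\mu<1/144$. By the Cauchy–Schwarz inequality,

$$W^2\le\frac{2+(1+\varepsilon_2)^2}{(1-\mu)^2}\big(\theta^2X^2+(k^2+\lambda^2)Y^2\big)\le4\big(\theta^2X^2+(k^2+\lambda^2)Y^2\big).$$

The inequality of arithmetic and geometric means, with $\frac14(X+Y)^2\le\frac13X^2+Y^2$, gives

$$\lambda\varepsilon_1X(X+Y)\le\frac{\lambda^2\varepsilon_1^2X^2}{\alpha}+\alpha\Big(\frac{X^2}3+Y^2\Big),\qquad W(\varepsilon_1X+\varepsilon_2Y)\le\frac{3\varepsilon_1^2X^2+6\varepsilon_2^2Y^2}{\alpha}+\frac\alpha8W^2.$$

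As $\mu K=\alpha/8$, the left side of (6) is at most

$$\Big[\frac{(\lambda^2+3)\varepsilon_1^2}{\alpha}+\alpha\Big(\theta^2+\frac12\Big)\Big]X^2+\Big[\frac{6\varepsilon_2^2}{\alpha}+\alpha(k^2+\lambda^2+2)\Big]Y^2.$$

By (14), the first bracket is less than $\omega$ and the second is less than $1<k-1$. This proves (6). $\square$

**Remark 3.3.** The proof is shorter than that of [10] for two main reasons. First, the potential energy cancels the cross terms $y^Th$ and $y^TLx$ exactly. In [10] they are dominated by damping, which is the source of the Schur complement and of a gain condition involving $\theta$, $\omega$ and $\lambda$. Second, (11) uses only triangle inequalities, and it replaces the second Lyapunov function with all its cross terms. Numerical weights enter only in Corollary 3.2, where they serve to match the constants of [10].

## 4. EXAMPLE

Condition (6) can be checked by hand outside the range of [10]. Take five EL agents on the complete graph with weights $1/5$, so that $\lambda=\lambda_2=1$. For arbitrary $b_i\in\mathbb R^m$, let

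$$f_i(p)=\tfrac12|p-b_i|^2+\sqrt{1+|p|^2}.$$

Then $\omega=1$ and $\theta=2$, so the gain condition of [10] forces $k>4$.

Choose instead $k=2$, $\alpha\beta_1=\alpha\beta_3=1/13$ and $\mu=1/200$. Then $\varepsilon_1=\varepsilon_2=1/12$ and $K=5$. On $X^2+Y^2=1$ we have $W^2<14$. The right side of (6) equals $1$ there, while the left side is at most

$$\frac{\sqrt2+\sqrt{28}}{12}+\frac{15}{40}<0.94.$$

Theorem 3.1 thus applies for all $\beta_2,\beta_4,\gamma>0$ and all initial states with $\sum_iv_i(0)=0$.

## 5. CONCLUSIONS

The optimal consensus theorem of [10] follows, on its whole parameter range, from an energy identity and a stable first-order equation, compared in an exponentially weighted norm. Under the same assumptions on the agents, graph, costs and initialization, the argument allows any gain $k>1$ and any threshold decay rate $\gamma>0$, provided that the relative thresholds are small enough for (6).
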